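\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Bayes-optimal Estimation of a Cascade Source from Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential estimation of the source of a cascade on $\mathbb Z^d$ from noisy vertex signals. For fixed signal distributions and $n$ candidate sources, Sridhar and Poor showed that the Bayes-optimal rule stops at a time of order $(\log n)^{1/(d+1)}$. We allow the signal strength and the price of an affected vertex to vanish with $n$ at arbitrary rates, and we find the Bayes risk, with its leading constant, in three phases. In the first, observation is not worth its cost. In the second, the risk is the cost of finding the cascade, and it has an explicit formula. In the third, which does not occur in the fixed-signal problem, the cost of locating the center of the cascade matters, and the rescaled risk converges to the value of an optimal stopping problem for L\'evy sheets. We also show that the threshold rule of Sridhar and Poor can lose a polynomial factor in dimensions one and two, and that a different threshold is always optimal up to a constant factor for their objective.
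\end{abstract}

\section{Introduction}

When an epidemic or a piece of malware spreads through a large network, a single measurement usually says very little. Only a small fraction of the vertices may be tested in each round, or an infection may shift a sensor reading by much less than the noise. A monitor who wants to find the source must then pool many measurements while the cascade keeps growing. How long should it wait, as a function of both the size of the network and the quality of the data?

Sridhar and Poor \cite{SP21} determined the dependence on size. On the $d$-dimensional lattice, their main theorem places the Bayes-optimal stopping time between two multiples of $(\log n)^{1/(d+1)}$, with unmatched constants that depend on the signal distributions. In this paper we determine the joint dependence, with sharp constants (Theorem~\ref{thm:main}). The answer cannot be found by tracking constants in their result, because a second mechanism appears. For example, on the line with Kullback--Leibler divergence $D=n^{-\gamma}$ per measurement, $0<\gamma<2$, the cascade can be found after order $\sqrt{\log n/D}$ steps, yet the optimal rule waits for order $D^{-2/3}$ steps.

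\subsection{A model of cascades with weak signals}

Let $\cN_v(t)$ be the $\ell_1$ ball of radius $t$ around $v\in\mathbb Z^d$, and let $\partial\cN_v(t)$ be the corresponding sphere. Put
\[
m(t):=|\cN_v(t)|\sim \frac{2^dt^d}{d!},\qquad h(t):=\sum_{s=0}^t m(s)\sim\frac{2^dt^{d+1}}{(d+1)!}.
\]
The source $v_0$ is uniform on $V_n:=\cN_0(R)$, where $R\to\infty$ and $n:=|V_n|\asymp R^d$. The prior variance is $\sigma^2:=\E\norm{v_0}_2^2\asymp R^2$. Each \emph{site} $(w,s)$, with $w\in\mathbb Z^d$ and $s=0,1,\dots$, carries a signal $y_w(s)$. Given $v_0$, the signals are independent, with law $Q_1$ if $w\in\cN_{v_0}(s)$ and law $Q_0$ otherwise. We write $\p_v:=\p(\cdot\mid v_0=v)$, and $\cF_t$ for the $\sigma$-field of the signals up to time $t$.

The laws $Q_0,Q_1$ are mutually absolutely continuous and \emph{may depend on $n$}. Set
\[
L:=\frac{dQ_1}{dQ_0},\qquad D:=\E_{Q_1}\log L,\qquad \Lambda(\theta):=\log\E_{Q_0}L^\theta .
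\]
Throughout, we assume that $D$ is positive and bounded above, and that
\begin{equation}\label{eq:psi}
\Lambda(\theta)/D\to\psi(\theta)\qquad(0\le\theta\le1),
\end{equation}
where $\psi$ is continuous on $[0,1]$, differentiable on $(0,1]$, and $\psi'(1)=1$. No relation between $D$ and $n$ is required. The assumption covers:
\begin{itemize}
\item every fixed pair with $0<D<\infty$, where $\psi=\Lambda/D$;
\item Gaussian shifts $N(0,1)$, $N(\mu,1)$ with bounded or vanishing $\mu\ne0$, where $\psi(\theta)=-\theta(1-\theta)$;
\item random testing, in which each site is tested with probability $p\to0$ by a fixed test with parameters $\bar D,\bar\Lambda$. Here $D=p\bar D$ and $\psi=(e^{\bar\Lambda}-1)/\bar D$.
\end{itemize}
By convexity, the convergence in \eqref{eq:psi} is uniform, $\psi(1/2)<0$, and $\theta\le\theta-\psi(\theta)\le1$.

\subsection{Formulation as an optimal stopping problem}

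Each affected vertex has a price $c\in(0,1]$, which may also depend on $n$. The Bayes risk is
\begin{equation}\label{eq:risk}
\cR:=\inf_{T,\hat v}\E\big[\norm{v_0-\hat v(T)}_2^2+c\,m(T)\big]=\inf_T\E\big[W_T+c\,m(T)\big],
\end{equation}
where $T$ is a stopping time and $W_t:=\E[\norm{v_0-\E[v_0\mid\cF_t]}_2^2\mid\cF_t]$ is the posterior variance. The problem of \cite{SP21} is the case $c=1$. Since $W_t\le R^2$ and $m(t)\to\infty$, a minimizer exists by standard optimal stopping theory; $T_{opt}$ denotes any minimizer. The process $W_t$ is a supermartingale under $\p$. We write $\pi_u(t):=\p(v_0=u\mid\cF_t)$.

Three scales govern the problem:
\begin{equation}\label{eq:scales}
b:=D^{-1/(d+1)},\qquad \rho:=(c/D)^{1/3},\qquad \lambda_t:=\frac1{Dm(t)}=\frac{\rho^3}{c\,m(t)} .
\end{equation}
By time $b$, the cascade has produced about one unit of information. At time $t$, two sources much closer than $\lambda_t$ cannot be told apart. The squared error $\lambda_t^2$ equals the cost $c\,m(t)$ when both are $\rho^2$.

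The letters $C,\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. The phrase ``with high probability'' (whp) and the symbols $o_P,O_P$ refer to $\p_v$, \emph{uniformly over $v\in V_n$}.

\subsection{Related work}

The closest work is \cite{SP21}. For fixed $Q_0,Q_1$ and $c=1$, it proves that $T_{opt}$ and the threshold rule
\[
T_+:=\min\{t: W_t\le|\partial\cN_0(t)|\}
\]
both have order $(\log n)^{1/(d+1)}$. A non-Bayesian version appears in \cite{SP20}. The later paper \cite{SP23} uses graph distance as the error and elapsed time as the cost. It obtains the leading constant on regular trees and the order on lattices, again for fixed signals. Sridhar, Routtenberg and Poor \cite{SRP} treat random cascades, and bound the running time of one procedure explicitly in terms of the testing rate. They give no matching lower bound, and their error guarantee is of the order of the cascade radius.

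Our proofs use ideas from three other areas. The effective number of candidates, and the truncated second moment method, are familiar from the detection of anomalous clusters; see \cite{ACD}. The variational formula \eqref{eq:I} is of the type found in Forney's decision-feedback exponent \cite{Forney}, and the fractional moment and tilting arguments behind it are those of random coding and the random energy model \cite{Derrida,Merhav}. Finally, Brownian and compound Poisson likelihood ratios are the classical limits in fixed-sample change-point estimation \cite{IK,DN}, including source localization from a few sensors \cite{FKT}. Our third phase is a sequential counterpart of these limits, obtained by approximating experiments in the manner of Le Cam \cite{LeCam}. Sequential least-squares estimation in a regular model, that of a Brownian drift, is studied in \cite{EKV}.

\section{Deriving the limiting stopping problem}
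\label{sec:limit}

Once the cascade has been found, the remaining information about its center lies along the $2^d$ faces of the affected ball. Each face poses a one-dimensional change-point problem whose sample size grows with time. We now describe the limit of these problems.

Suppose that $D\to0$ and $kD\to y>0$. The product of $k$ independent copies of $L$ under $Q_0$ has mean one, and its $\theta$th moment tends to $e^{y\psi(\theta)}$. Any weak limit has these moments for $0<\theta<1$. Letting $\theta\downarrow0$ and $\theta\uparrow1$ shows that the limit is positive and has mean one, and the moments determine its law. Thus the logarithm of the product converges in law. As $y$ is arbitrary, $\psi$ is the exponent of an infinitely divisible law.

Under a reference measure, let $\xi_\nu$, $\nu\in\{\pm1\}^d$, be independent right-continuous L\'evy sheets on $\mathbb R\times[0,\infty)$. This means that $\xi_\nu$ is additive, takes independent values on disjoint rectangles, and satisfies
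\[
\E e^{\theta\xi_\nu(J)}=\exp\{2^{-d}\,\mathrm{area}(J)\,\psi(\theta)\}.
\]
At time $\tau$ one has observed the sheets on $\mathbb R\times[0,\tau]$. For $z\in[0,a]^d$, define the law of these observations by the density
\begin{equation}\label{eq:limitLR}
\exp\sum_{\nu}\xi_\nu\big((-da,\nu\cdot z]\times(0,\tau]\big).
\end{equation}
For Gaussian signals, sheet $\nu$ is a white noise whose mean jumps at $\nu\cdot z$. Give $z$ the uniform prior and define
\[
\Phi_a(x):=\inf_{\mathcal T\ge x,\ \hat z}\E\big[\norm{z-\hat z}_2^2+\mathcal T\big],\qquad \Phi(x):=\sup_{a>0}\Phi_a(x),
\]
where $\mathcal T$ is a bounded stopping time and $\hat z$ uses the observations up to $\mathcal T$. The function $\Phi$ depends only on $d$ and $\psi$.

For a finite set $\Gamma=\{\tau_1<\dots<\tau_N\}\subset(0,\infty)$, let $\Phi_a^\Gamma$ be the same infimum over stopping times with values in $\Gamma$. On the lattice, let
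\[
t(\tau):=\min\{t:c\,m(t)\ge\tau\rho^2\}.
\]
Let $\cR_a^\Gamma$ be the value of \eqref{eq:risk} when the prior is uniform on $\{0,\dots,\lfloor a\rho\rfloor-1\}^d$ and $T$ takes values in $t(\Gamma)$.

\begin{theorem}\label{thm:limit}
If $\rho\to\infty$ and $\rho/b\to0$, then $\cR_a^\Gamma/\rho^2\to\Phi_a^\Gamma$ for every $a$ and $\Gamma$.
\end{theorem}

\begin{proof}
Since $c\le1$, we have $D\to0$. Since $t(\tau)^d\asymp\rho^2/c=b^{d+1}/\rho$,
\begin{equation}\label{eq:clock}
\rho\ll b\ll t(\tau),\qquad c\,m(t(\tau))\sim\tau\rho^2,\qquad \lambda_{t(\tau)}\sim\rho/\tau .
\end{equation}

We first discretize the prior. Let $F:=\{0,a/k,\dots,(k-1)a/k\}^d$, and let $u_z:=\lfloor\rho z\rfloor$ coordinatewise. The lattice source can be coupled with $u_z$, for $z$ uniform on $F$, at distance $O(\rho/k)$. By Lemma~\ref{lem:basic} in the appendix, the two laws of the data up to $t(\tau_N)$ are then at total variation distance $O(k^{-1/2})$. Estimates may be confined to $[0,a\rho]^d$, where the rescaled loss is bounded and Lipschitz. So discretization changes $\cR_a^\Gamma/\rho^2$ by $O(k^{-1/2})$. The same holds for $\Phi_a^\Gamma$, because the Hellinger affinity between $z$ and $z'$ is $\exp\{2^{-d}\tau_N\psi(1/2)\sum_\nu|\nu\cdot(z-z')|\}$. It therefore suffices to treat the uniform prior on a fixed $F$.

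Next we show that the likelihoods converge. Let $j_0:=\lceil da\rho\rceil$. The sites with $\norm w_1-s\le-j_0$ are affected under every $u_z$. As reference law, give them $Q_1$ and give all other sites $Q_0$. The likelihoods then involve only sites with $|\norm w_1-s|\le j_0$. Up to time $t=t(\tau_N)$, the number of these having some $|w_i|<j_0$ is $O(\rho^2t^{d-1})=o(1/D)$. Their contribution to each likelihood tends to $1$ in $L^1$, by Lemma~\ref{lem:basic}.

For any other site, let $\nu$ be the sign vector of $w$. Then $\norm{w-u_z}_1=\norm w_1-\nu\cdot u_z$, so the site enters the likelihood of $u_z$ exactly when
\[
-j_0<\norm w_1-s\le\nu\cdot u_z .
\]
For each $\nu$, and uniformly in $|j|\le j_0$, there are $(1+o(1))2^{-d}\tau\rho^2/c$ such sites with $\norm w_1-s=j$ and $s\le t(\tau)$. Since $\rho^3/c=1/D$, a rectangle $J$ in the coordinates $(j/\rho,\tau)$ contains $(2^{-d}\mathrm{area}(J)+o(1))/D$ sites. The sum of $\log L$ over these sites converges in law to $\xi_\nu(J)$, and disjoint rectangles are independent.

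Let $Y_i\in(0,\infty)^F$ be the likelihood vector of the data collected between the $(i-1)$th and $i$th allowed stopping times. These vectors are independent under the reference law, and we have shown that they converge in law to their counterparts $Y_i'$ for \eqref{eq:limitLR}. All coordinates have mean one. By Skorokhod's representation and Scheff\'e's lemma, there are couplings with $\E\norm{Y_i-Y_i'}_1\to0$.

Finally we use backward induction. For $p\in[0,\infty)^F$ put
\[
\phi_i(p):=\min_{\hat z\in[0,a]^d}\sum_{z\in F}p_z\big(\norm{z-\hat z}_2^2+\tau_i\big),\quad g_N:=\phi_N,\quad g_i(p):=\min\{\phi_i(p),\E g_{i+1}(pY_{i+1})\},
\]
with coordinatewise products. The rescaled lattice value is $\E g_1(Y_1)/|F|+o(1)$. The limiting value is given by the same recursion with $Y_i'$, producing functions $g_i'$. By induction, all these functions are $(da^2+\tau_N)$-Lipschitz in $\ell_1$, and
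\[
|g_i(p)-g_i'(p)|\le(da^2+\tau_N)\norm p_1\sum_{j>i}\E\norm{Y_j-Y_j'}_1 .
\]
Hence the values converge.
\end{proof}

\section{Performance analysis in the three phases}

We begin by defining the cost of finding the cascade. With $\log_+:=\max\{\log,0\}$, let
\begin{equation}\label{eq:I}
A:=d\log_+\frac Rb,\qquad B:=\log_+\frac{R^2}{b^2+cb^d},\qquad I_*:=\min_{0<\theta\le1}\frac{A+\theta B}{\theta-\psi(\theta)} .
\end{equation}
Roughly, there are $e^A$ independent places to look, and the posterior mass of the wrong places must fall to $e^{-B}$. This takes $I_*$ units of information. The corresponding time and cost are
\[
t_*:=b\left(\frac{(d+1)!\,I_*}{2^d}\right)^{1/(d+1)},\qquad S:=c\,\frac{2^dt_*^d}{d!}.
\]
For Gaussian signals, $I_*=\frac14(\sqrt A+\sqrt{A+2B})^2$. In general $B\le2A$, so
\begin{equation}\label{eq:orders}
A\le I_*\le A+B\le3A,\qquad S\asymp cb^dA^{d/(d+1)},\qquad cb^d=\rho^3/b .
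\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $R\to\infty$, and let $Q_0,Q_1$ and $c$ vary with $n$ as above.
\begin{enumerate}
\item[(a)] \emph{(No observation.)} If $R/\rho\to0$, then $\cR\sim\sigma^2$.
\item[(b)] \emph{(Search.)} If $S/\rho^2\to\infty$, then $\cR\sim\min\{\sigma^2,S\}$. If also $\sigma^2/S\to\infty$, then for every $\eta>0$,
\[
\min_{v\in V_n}\p_v\big((1-\eta)t_*\le T_{opt}\le(1+\eta)t_*\big)\to1 .
\]
\item[(c)] \emph{(Localization.)} If $\rho\to\infty$, $R/\rho\to\infty$ and $S/\rho^2\to x\in[0,\infty)$, then
\[
\cR\sim\Phi(x)\,(c/D)^{2/3},\qquad 0<\Phi(x)<\infty .
\]
Moreover, $c\,m(T_{opt})/\rho^2$ and its reciprocal are tight under $\p$.
\end{enumerate}
\end{theorem}

Take $c=1$, as in \cite{SP21}, and use \eqref{eq:orders}. For $d\ge3$, every sequence of parameters has a subsequence in case (a) or (b). For $d=2$, case (b) holds exactly when $R\gg D^{-1/3}$. For $d=1$ and $R\gg D^{-1/3}$, case (b) requires $\log n\gg D^{-1/3}$, whereas $\log n\ll D^{-1/3}$ gives $\cR\sim\Phi(0)D^{-2/3}$. In that range the leading term of the risk does not depend on $n$. For suitably small $c$, case (c) occurs in every dimension.

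The proof rests on four lemmas about the posterior, which are proved in Appendix~\ref{app:post}. The first shows that waiting for a constant multiple of $t_*+b$ is always safe, whatever has been seen so far. It will let us turn bounds in probability into bounds on the risk.

\begin{lemma}\label{lem:late}
There are constants $C_0,C$ such that, for any radius $R$ and any prior on $\cN_0(R)$, we have $\E[W_t\mid\cF_s]\le C\lambda_t^2$ almost surely whenever $t\ge C_0(t_*+b)$ and $0\le s\le t/4$.
\end{lemma}

The next two lemmas locate the end of the search. Just after $t_*$, the posterior is concentrated within distance $O(\lambda_t)$ of the source. Until just before $t_*$, distant candidates keep the variance large.

\begin{lemma}\label{lem:upper}
Fix $\eta,\epsilon>0$. Suppose that $t\ge(1+\eta)t_*$, $t/b\to\infty$ and $\lambda_t\le R$. There is $C_\epsilon$ such that, for each fixed $k\ge0$, all large $n$ and all $v\in V_n$, with $\p_v$-probability at least $1-\epsilon$,
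\[
\sum_{u:\norm{u-v}_1\ge k\lambda_t}\norm{u-v}_2^2\,\pi_u(t)\le C_\epsilon e^{-\kappa k}\lambda_t^2+\epsilon\, cb^d
\qquad\text{and}\qquad \frac1{\pi_v(t)}\le C_\epsilon(1+\lambda_t)^d .
\]
In particular, $W_t=O_P(\lambda_t^2)+o_P(cb^d)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Suppose that $A\to\infty$, and fix $\eta\in(0,1)$ and $k>0$. Then whp
\[
\min_{s\le(1-\eta)t_*}W_s\ge\min\{(1-\eta)\sigma^2,kS\}.
\]
\end{lemma}

The last lemma says that the resolution $\lambda_t$ cannot be beaten, even at a favorable random time.

\begin{lemma}\label{lem:res}
If $1\le r=o(\min\{R,\lambda_t\})$, then $\p(\min_{s\le t}W_s\le r^2)\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Stopping at time zero gives $\cR\le\sigma^2+1$. Conversely, fix $\epsilon\in(0,1]$ and let $t$ be the last time with $c\,m(t)\le\epsilon\sigma^2$. The loss of any rule is at least $\epsilon$ times
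\[
\norm{v_0-\hat v(T)}_2^2\one\{T\le t\}+\sigma^2\one\{T>t\}.
\]
Take $\hat v$ to be the posterior mean. Given $v_0=v$, this expression is $\cF_t$-measurable and at most $4R^2$. By Lemma~\ref{lem:basic}, replacing $\p_v$ by the law with source at the origin changes its mean by at most $CR^2\sqrt{\epsilon R^3/\rho^3}$. After the replacement the data are independent of $v_0$, so the average over $v$ is at least $\sigma^2$. Hence
\begin{equation}\label{eq:trivial}
\cR\ge\epsilon\big(\sigma^2-CR^2\sqrt{\epsilon R^3/\rho^3}\big).
\end{equation}
Now take $\epsilon=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By (a) and a subsequence argument, we may assume that $\rho=O(R)$. Then \eqref{eq:orders} gives $S/\rho^2\le C(R/b)A^{d/(d+1)}$, so $A\to\infty$. Therefore $t_*/b\to\infty$ and $cb^d=o(S)$. For $t\asymp t_*$ we have $\lambda_t\asymp\rho^3/S=o(\rho)$, so $\lambda_t=o(R)$ and $\lambda_t^2=o(S)$.

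Fix $\eta\in(0,1)$. Let $t:=\lceil(1+\eta)t_*\rceil$ and $\bar t:=\lceil C_1t_*\rceil$, where $C_1$ is a large constant. Lemma~\ref{lem:upper} gives $W_t=o_P(S)$. Consider the rule that stops at $t$ if $W_t\le\eta S$, and at $\bar t$ otherwise. By Lemma~\ref{lem:late}, its risk is at most
\[
c\,m(t)+\eta S+o(1)\,c\,m(\bar t)+\E W_{\bar t}=\big((1+\eta)^d+\eta+o(1)\big)S .
\]
Also $\cR\le\sigma^2+1$. In the other direction, Lemma~\ref{lem:lower} shows that whp, simultaneously for all $s$,
\[
W_s+c\,m(s)\ge\big((1-\eta)^d-o(1)\big)\min\{\sigma^2,S\}.
\]
Letting $\eta\to0$ proves the formula for $\cR$.

Now assume that $\sigma^2/S\to\infty$. On $\{T_{opt}=s\}$ with $s\le t_*$, stopping is at least as good as continuing to $\bar t$. By Lemma~\ref{lem:late}, on this event
\[
W_s\le\E[W_{\bar t}\mid\cF_s]+c\,m(\bar t)\le CS .
\]
This holds almost surely under $\p$, and hence under every $\p_v$. Lemma~\ref{lem:lower} with $k>C$ gives $T_{opt}>(1-\eta)t_*$ whp.

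For the upper bound, let $t':=\lceil(1+2\eta)t_*\rceil$ and $G:=\{T_{opt}>t'\}$. On $\{T_{opt}>t\}$, continuing is at least as good as stopping at $t$, so
\[
\p(G\mid\cF_t)\le\frac{W_t}{c\,m(t')-c\,m(t)}=o_P(1).
\]
We must convert this into a bound under $\p_v$, although $\pi_v(t)$ may be small. Fix $\epsilon\in(0,1)$ and let $U:=\cN_v(\epsilon\lambda_{t'})\cap V_n$. By Lemmas~\ref{lem:upper} and~\ref{lem:basic}, there is $\kappa_\epsilon>0$ such that
\[
\cE:=\{|U|\pi_v(t)\ge\kappa_\epsilon,\ \p(G\mid\cF_t)\le\epsilon\kappa_\epsilon\}
\]
has $\p_v$-probability at least $1-2\epsilon$. Since $\p(G\mid\cF_t)=\sum_u\pi_u(t)\p_u(G\mid\cF_t)$,
\[
\sum_{u\in U}\p_u(G\cap\cE)=\E_v\Big[\one_\cE\sum_{u\in U}\frac{\pi_u(t)}{\pi_v(t)}\p_u(G\mid\cF_t)\Big]\le\epsilon|U| .
\]
Thus $\p_u(G\cap\cE)\le\epsilon$ for some $u\in U$. Lemma~\ref{lem:basic} gives $\p_v(G)\le3\epsilon+\sqrt{2\epsilon}$, uniformly in $v$.
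\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
First, $\rho/b\to0$. Otherwise $R/b\to\infty$ along a subsequence on which $\rho/b$ is bounded below, and \eqref{eq:orders} would give $S/\rho^2\to\infty$ there. So Theorem~\ref{thm:limit} and \eqref{eq:clock} apply, and $cb^d=o(\rho^2)$.

Fix a small $\delta>0$. Let $\Gamma$ consist of $\tau_i:=x+i\delta$ for $1\le i\le N:=\lceil\delta^{-2}\rceil$, and write $t_i:=t(\tau_i)$. Lemma~\ref{lem:upper} applies at each $t_i$, because $\tau_i>x$. As $\tau_N\ge1/\delta$, Lemma~\ref{lem:late} gives
\begin{equation}\label{eq:fallback}
\E W_{t_N}\le C\delta^2\rho^2 .
\end{equation}
In particular $\cR=O(\rho^2)$, so $c\,m(T_{opt})/\rho^2$ is tight. If $c\,m(t)=o(\rho^2)$, choose $r$ with $\rho\ll r\ll\min\{R,\lambda_t\}$. Lemma~\ref{lem:res} gives $\p(T_{opt}\le t)\le o(1)+\cR/r^2\to0$. So the reciprocal is tight too, and $\cR\asymp\rho^2$. It remains to show that $\cR/\rho^2\to\Phi(x)$.

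\emph{Rounding stopping times.} Given a rule, postpone stopping to the next time in the grid and keep the same estimate. If the rule runs past the last grid time, stop there and use the posterior mean.

In the limit problem, the posterior mean at time $\tau$ has mean squared error at most $C/\tau^2$, uniformly in $a$. To see this, apply Lemma~\ref{lem:late} to a ball of radius $\lceil da\rho\rceil\le b$, for which $t_*=0$, and then apply Theorem~\ref{thm:limit} to $\{\tau\}$. Rounding therefore gives
\begin{equation}\label{eq:round}
\Phi_a(x)\le\Phi_a^\Gamma\le\Phi_a(x)+C\delta\qquad\text{for all }a .
\end{equation}

On the lattice, rounding $T_{opt}$ increases the mean squared error by at most \eqref{eq:fallback}. The new observation cost is at most $\max\{c\,m(T_{opt}),x\rho^2\}+2\delta\rho^2$. If $x>0$, then $A\to\infty$ by \eqref{eq:orders}, and $\sigma^2/S\to\infty$. Lemma~\ref{lem:lower} then gives $\p(T_{opt}\le(1-\eta)t_*)\le o(1)+\cR/(kS)$ for all $\eta$ and $k$. So for every $x\ge0$, the maximum above has mean $\E[c\,m(T_{opt})]+o(\rho^2)$. The rounded rule thus has risk at most $\cR+C\delta\rho^2$.

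\emph{Lower bound.} Tile $\mathbb Z^d$ by cubes with $\lfloor a\rho\rfloor$ vertices per side, and call a cube \emph{interior} if it lies in $V_n$. Since $\rho=o(R)$, the source lies in an interior cube with probability $1-o(1)$. Conditionally on any such cube, the rounded rule has risk at least $\cR_a^\Gamma$. Theorem~\ref{thm:limit} and \eqref{eq:round} give $\liminf\cR/\rho^2\ge\Phi_a(x)-C\delta$. Let $\delta\to0$ and take the supremum over $a$.

\emph{Upper bound.} For an interior cube $U$, let $\mu_t^U$ and $W_t^U$ be the posterior mean and variance under the uniform prior on $U$, and let $T_U$ attain $\cR_a^\Gamma$ for that prior. Let $\hat U$ be an interior cube of largest posterior mass at time $t_1$. Let $\cE$ be the event that $v_0\in\hat U$ and that $W_{t_i}\le W_{t_i}^{\hat U}+\delta\rho^2$ for all $i$. We claim that
\begin{equation}\label{eq:cube}
\lim_{a\to\infty}\limsup_{n\to\infty}\p(\cE^c)=0 .
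\end{equation}
Fix $\gamma\in(0,1)$. With probability at least $1-C\gamma-o(1)$, the source lies in an interior cube $U$, at distance at least $\gamma a\rho$ from its complement. In that case, setting $M_t:=\sum_{\norm{u-v_0}_1\ge\gamma a\rho}\norm{u-v_0}_2^2\pi_u(t)$, we have
\[
\sum_{u\notin U}\pi_u(t)\le\frac{CM_t}{(\gamma a\rho)^2},\qquad
W_t\le W_t^U+\sum_{u\notin U}\norm{u-\mu_t^U}_2^2\pi_u(t)\le W_t^U+C\gamma^{-2}M_t .
\]
By Lemma~\ref{lem:upper} and \eqref{eq:clock}, $M_{t_i}/\rho^2\to0$ in probability as $n\to\infty$ and then $a\to\infty$. Letting $\gamma\to0$ proves \eqref{eq:cube}.

By Lemma~\ref{lem:upper}, we can choose $k$ so that $\cE':=\{\max_iW_{t_i}>k\rho^2\}$ has probability at most $\delta/\tau_N$ for large $n$. Then choose $a$ so that $\p(\cE^c)\le\delta/(k+\tau_N)$ for large $n$. Stop at $T_{\hat U}$ if $W_{T_{\hat U}}\le k\rho^2$, and at $t_N$ otherwise. For this stopping time $T$,
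\[
W_T+c\,m(T)\le\one_\cE\big(W^{\hat U}_{T_{\hat U}}+c\,m(T_{\hat U})+\delta\rho^2\big)+\one_{\cE^c}\big(k\rho^2+c\,m(t_N)\big)+\one_{\cE'}\,c\,m(t_N)+W_{t_N}.
\]
On $\cE$, the cube $\hat U$ is the one containing $v_0$. Taking expectations therefore gives $\cR\le\cR_a^\Gamma+C\delta\rho^2$. By Theorem~\ref{thm:limit} and \eqref{eq:round}, $\limsup\cR/\rho^2\le\Phi(x)+C\delta$. Let $\delta\to0$.
\end{proof}

We close with consequences for the objective of \cite{SP21}. Part (i) recovers their lattice theorem with matching constants. Parts (ii) and (iii) show that, for weak signals, the variance should be compared with the volume of the cascade and not with its boundary.

\begin{corollary}\label{cor}
Let $c=1$.
\begin{enumerate}
\item[(i)] For fixed $Q_0,Q_1$ with $0<D<\infty$, both $h(T_{opt})$ and $h(T_+)$ equal $(\Delta+o_P(1))\log n$, where
\[
\Delta:=\min_{0<\theta\le1}\frac{1+2\theta/d}{\theta D-\Lambda(\theta)} .
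\]
\item[(ii)] Let $d\le2$ and $D=R^{-\gamma}$ with $0<\gamma<3$. Then $\cR\le C(\log n/D)^{2/3}$, but the risk of $T_+$ is at least $\kappa D^{-1}$ for $d=1$ and at least $\kappa D^{-4/5}$ for $d=2$.
\item[(iii)] For every $d$ and every sequence of signal laws satisfying our assumption, $\cR\asymp\min\{R^2,S+\rho^2\}$. The rule $T_\dagger:=\min\{t:W_t\le m(t)\}$ has risk $O(\cR)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $b,\rho\asymp1$, $A\sim\log n$ and $B\sim(2/d)\log n$. Theorem~\ref{thm:main}(b) gives the claim for $T_{opt}$. By Lemma~\ref{lem:lower}, whp $W_s\ge S>|\partial\cN_0(s)|$ for all $s\le(1-\eta)t_*$. By Lemma~\ref{lem:upper}, $W_t=o_P(1)$ at $t=\lceil(1+\eta)t_*\rceil$. This gives the claim for $T_+$.

(ii) The bound on $\cR$ follows from (iii) and \eqref{eq:orders}. Let $t=o(D^{-2/(3d-1)})$ and $r^2:=|\partial\cN_0(t)|$. Then $r=o(\lambda_t)$ and $r=O(D^{-1/5})=o(R)$, so $\p(T_+\le t)\to0$ by Lemma~\ref{lem:res}. As this holds for every such $t$, we get $\E m(T_+)\ge\kappa D^{-2d/(3d-1)}$.

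(iii) We argue along subsequences. If $R=O(\rho)$, then \eqref{eq:trivial} with small $\epsilon$ gives $\cR\asymp R^2$. If $R/\rho\to\infty$, then case (b) or (c) applies. Indeed, when $S/\rho^2$ is bounded we saw that $\rho/b\to0$, and for $c=1$ this forces $D\to0$, hence $\rho\to\infty$.

The risk of $T_\dagger$ is at most $2\E m(T_\dagger)$, and $m(T_\dagger)\le CR^2$ because $W_t\le R^2$. This settles the case $R\le\rho$. Otherwise, for $t\ge t_0:=\lceil C_0(t_*+b)\rceil$, Lemma~\ref{lem:late} and Markov's inequality give $\p(T_\dagger>t)\le C\rho^6/m(t)^3$. Summing,
\[
\E m(T_\dagger)\le m(t_0)+C\rho^2\le C(S+b^d+\rho^2).
\]
Finally, $b^d\le CS$ if $R\ge2b$, and $b^d=\rho^3/b\le2\rho^2$ if $\rho<R<2b$.
\end{proof}

\section{Conclusion}

We have determined how the Bayes risk of cascade source estimation on lattices depends jointly on the number of candidates, the signal strength and the price of an affected vertex. The fixed-signal rate of Sridhar and Poor belongs to one of three phases, and their threshold rule needs a larger threshold to remain order-optimal for weak signals.

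Some questions remain. For $c=1$ and $d\le2$, we obtain only the order of the risk in the window $R\asymp D^{-1/3}$. For $c\to0$ we have not given constants when $S=O(\rho^2)$ and either $R\asymp\rho$ or $\rho=O(1)$. We characterize $\Phi$ as the value of a stopping problem but have no closed form for it, and we do not identify the limit law of $T_{opt}$ in the localization phase.

\appendix

\section{Basic estimates for lattices and likelihoods}

Let $K_u(t):=\{(w,s):0\le s\le t,\ \norm{w-u}_1\le s\}$ be the \emph{cone} of $u$. It has $h(t)$ sites. Let $\p_\emptyset$ be the law under which every signal has law $Q_0$. On $\cF_t$, the density of $\p_u$ with respect to $\p_\emptyset$ is
\[
X_u(t):=\prod_{(w,s)\in K_u(t)}L(y_w(s)).
\]
As in \cite{SP21}, $\pi_u(t)=X_u(t)/Z(t)$ with $Z(t):=\sum_{u\in V_n}X_u(t)$. Under $\p_v$, each ratio $X_u/X_v$ is a martingale with mean one. The \emph{affinity} of two laws is $\int\sqrt{dP\,dP'}$. It multiplies over products, and it cannot decrease when data are discarded.

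\begin{lemma}\label{lem:basic}
Two product laws that differ by exchanging $Q_0$ and $Q_1$ at $k$ sites are at total variation distance at most $\sqrt{kD}$. On $\cF_t$, the distance between $\p_u$ and $\p_v$ is at most $\sqrt{2\norm{u-v}_1/\lambda_t}$. Also, $|\cN_v(r)\cap V_n|\ge\kappa(1+r)^d$ for $v\in V_n$ and $0\le r\le R$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Lambda(1/2)\ge-D/2$. So the affinity is at least $e^{-kD/2}$, and the distance is at most $\sqrt{1-e^{-kD}}$. If $r=\norm{u-v}_1$, then $\cN_u(s-r)\subset\cN_v(s)$. Hence $|K_u(t)\setminus K_v(t)|\le h(t)-h(t-r)\le r\,m(t)$, where $h$ vanishes at negative times. This proves the second claim. For the third, move $v$ toward the origin by $\lfloor r/2\rfloor$ steps, stopping if the origin is reached. The ball of radius $\lfloor r/2\rfloor$ around the resulting point lies in $\cN_v(r)\cap V_n$.
\end{proof}

The next lemma separates whole sets of sources at once. This avoids union bounds over single vertices, which are too costly when $D$ is small.

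\begin{lemma}\label{lem:sep}
Let $r,t\ge1$, $q:=\min\{r,t\}$, $0\le s_0\le t/4$, $v\in\mathbb Z^d$ and $\nu\in\{\pm1\}^d$. Suppose that
\[
U\subset\cN_v(q/4),\qquad U'\subset\{u:\nu\cdot(u-v)\ge r/2\}.
\]
On the signals at times in $(s_0,t]$, any mixture of $\{\p_u\}_{u\in U}$ and any mixture of $\{\p_u\}_{u\in U'}$ have affinity at most $e^{-\kappa q/\lambda_t}$.
\end{lemma}

\begin{proof}
Consider the sites $(w,s)$ with $s_0<s\le t$ such that $\nu_i(w_i-v_i)\le0$ for all $i$, and $\norm{w-v}_1=s-j$ for an integer $j\in[\lfloor q/4\rfloor,q/2)$. For $u\in U$ we have $\norm{u-w}_1\le s$. For $u\in U'$ we have $\norm{u-w}_1\ge\nu\cdot(u-w)\ge r/2+s-j>s$. So these signals are i.i.d.\ $Q_1$ under the first mixture and i.i.d.\ $Q_0$ under the second.

There are at least $q/4$ values of $j$. Each contributes at least $2^{-d}(m(\lceil t/2\rceil)-m(\lfloor t/4\rfloor))\ge\kappa m(t)$ sites. Since $\Lambda(1/2)\le-\kappa D$, the claim follows on discarding all other signals.
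\end{proof}

\begin{lemma}\label{lem:lln}
Fix $\theta\in(0,1]$ and let $dQ_\theta:=L^\theta e^{-\Lambda(\theta)}dQ_0$. Let $\Sigma$ be the sum of $\log L$ over $k$ independent signals, where $I:=kD\to\infty$. Under $Q_\theta$, $\Sigma/I\to\psi'(\theta)$ in probability. Consequently,
\[
Q_0^{\otimes k}\big(\Sigma\ge(\psi'(\theta)-o(1))I\big)\ge\exp\{-I(\theta\psi'(\theta)-\psi(\theta)+o(1))\}.
\]
\end{lemma}

\begin{proof}
For $\theta+\alpha\in[0,1]$ we have $I^{-1}\log\E_{Q_\theta}e^{\alpha\Sigma}\to\psi(\theta+\alpha)-\psi(\theta)$. If $\theta<1$, Chernoff's bound with small $\alpha$ of either sign proves convergence. If $\theta=1$, then for each $\epsilon>0$ it gives an $\alpha>0$ with
\[
Q_1^{\otimes k}(\Sigma/I\le1-\epsilon-y)\le e^{-\alpha I(y+\epsilon/2)}\qquad(y\ge0).
\]
Thus $\E(1-\Sigma/I)_+\to0$. Since $\E\Sigma=I$, convergence holds in $L^1$. The last claim follows by changing measure on the event $|\Sigma/I-\psi'(\theta)|\le\epsilon$, with $\epsilon\to0$ slowly.
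\end{proof}

\section{Bounding the posterior variance}
\label{app:post}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
Take $C_0\ge1$ large enough that $t\ge1$. We use
\[
W_t=\frac12\sum_{u,w}\norm{u-w}_2^2\,\pi_u(t)\pi_w(t).
\]
Fix a power of two $r\in[1,2R]$ and let $q:=\min\{r,t\}$. Tile the lattice by cubes with $\lfloor q/(4d)\rfloor+1$ vertices per side, which have $\ell_1$ diameter at most $q/4$. Call two cubes $U,U'$ \emph{linked} if $r\le\norm{u-w}_1<2r$ for some $u\in U$ and $w\in U'$. Each cube has at most $C(r/q)^d$ links. Linked cubes satisfy the hypothesis of Lemma~\ref{lem:sep}, with $v=u$ and $\nu$ a sign vector of $w-u$.

Write $\pi_U:=\sum_{u\in U}\pi_u$. By Bayes' rule, $\E[\sqrt{\pi_U(t)\pi_{U'}(t)}\mid\cF_s]$ equals $\sqrt{\pi_U(s)\pi_{U'}(s)}$ times the affinity of the two conditional laws of the new data. Therefore
\[
\E[\pi_U(t)\pi_{U'}(t)\mid\cF_s]\le\tfrac12\big(\pi_U(s)+\pi_{U'}(s)\big)e^{-\kappa q/\lambda_t}.
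\]
Summing over linked pairs and then over $r$ gives
\[
\E[W_t\mid\cF_s]\le C\sum_r r^2(r/q)^de^{-\kappa q/\lambda_t}\le C\lambda_t^2+CR^{d+2}t^{-d}e^{-\kappa t/\lambda_t}.
\]
Let $y:=t/b\ge1$. Then $t/\lambda_t\asymp y^{d+1}$, $\lambda_t\asymp by^{-d}$ and $R^{d+2}t^{-d}\le b^2e^{3A}$. Also $y^{d+1}\ge\kappa C_0^{d+1}A$ by \eqref{eq:orders}. For large $C_0$, the last term is therefore at most $Cb^2e^{-\kappa y^{d+1}}\le C\lambda_t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We omit the argument $t$ and put $I:=Dh(t)\to\infty$. Note that $t/\lambda\asymp I$ and $\lambda\asymp bI^{-d/(d+1)}$.

\emph{The normalizing constant.} Let $U_0:=\cN_v(\epsilon'\lambda)\cap V_n$. By Lemma~\ref{lem:basic}, $\E_v|X_u/X_v-1|\le2\sqrt{2\epsilon'}$ for $u\in U_0$. Taking $\epsilon'$ small, Markov's inequality gives, with probability at least $1-\epsilon/4$,
\begin{equation}\label{eq:den}
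Z/X_v\ge|U_0|/2\ge\kappa_\epsilon\lambda^d .
\end{equation}

\emph{Nearby vertices.} Split the $u\in V_n$ with $0<\norm{u-v}_1\le2t$ into dyadic shells $r\le\norm{u-v}_1<2r$, and split each shell by a sign vector of $u-v$. For each piece $U'$, Lemma~\ref{lem:sep} with $U=\{v\}$ gives
\[
\E_v\Big(\sum_{u\in U'}\frac{X_u}{X_v}\Big)^{1/2}\le|U'|^{1/2}e^{-\kappa r/\lambda}\le Cr^{d/2}e^{-\kappa r/\lambda}.
\]
By subadditivity of the square root and summation over dyadic $r$,
\begin{equation}\label{eq:near}
\begin{split}
\E_v\Big(\sum_{k\lambda\le\norm{u-v}_1\le2t}\norm{u-v}_2^2\frac{X_u}{X_v}\Big)^{1/2}&\le Ce^{-\kappa k}\lambda^{1+d/2},\\
\E_v\Big(\sum_{\norm{u-v}_1\le2t}\frac{X_u}{X_v}\Big)^{1/2}&\le1+C\lambda^{d/2}.
\end{split}
\end{equation}

\emph{Distant vertices.} Let $Y$ be the sum of $X_u$ over $u\in V_n$ with $\norm{u-v}_1>2t$. We claim that, for some $\delta>0$, whp
\begin{equation}\label{eq:far}
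Y/X_v\le\lambda^de^{-B-\delta I}.
\end{equation}
We may assume that $R>t>b$, as otherwise the sum is empty. The cones of these vertices miss $K_v$, so their signals have law $Q_0$. Let $\theta$ attain the minimum in \eqref{eq:I}. Since $I_*\le3A$, we have $\theta-\psi(\theta)\ge1/3$, so $\theta$ is bounded away from zero.

Fix a small $\gamma>0$ and divide the distant vertices into at most $C_\gamma e^A$ cells of $\ell_1$ diameter at most $\gamma t$. The cones of the vertices of a cell $U$ share a set of $h':=h(t-\lceil\gamma t\rceil)$ sites. Condition on the signals there, and apply Jensen's inequality to the remaining factors, which have mean one. This gives
\[
\E_v\Big(\sum_{u\in U}X_u\Big)^\theta\le|U|^\theta e^{h'\Lambda(\theta)},
\qquad\text{so}\qquad
\E_vY^\theta\le C_\gamma t^{d\theta}\exp\{A+I\psi(\theta)+C\gamma I\}.
\]
Whp $Y^\theta\le e^{\gamma I}\E_vY^\theta$, and $X_v\ge e^{(1-\gamma)I}$ by Lemma~\ref{lem:lln}. Since $t/\lambda\asymp I$, whp
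\[
\log\frac{Y}{\lambda^dX_v}+B\le\frac{A+\theta B-I(\theta-\psi(\theta))}{\theta}+C\gamma I\le-(I-I_*)+C\gamma I .
\]
As $I_*\le((1+\eta)^{-d-1}+o(1))I$, a small $\gamma$ gives \eqref{eq:far}.

By \eqref{eq:den} and \eqref{eq:far}, the distant vertices contribute at most
\[
C_\epsilon R^2e^{-B-\delta I}\le C_\epsilon(b^2+cb^d)e^{-\delta I}=o(\lambda^2)+o(cb^d)
\]
to the sum in the lemma. They contribute $o(\lambda^d)$ to $1/\pi_v=Z/X_v$. The nearby vertices are handled by \eqref{eq:den}, \eqref{eq:near} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Note that $n\asymp b^de^A$ and $t_*=be^{o(A)}$.

\emph{Step 1: early times.} Fix $\delta\in(0,1)$, and let $t_1$ be the last time with $Dh(t_1)\le(1-\delta)A$. We show that, for any deterministic $f$ with $|f|\le1$,
\begin{equation}\label{eq:flat}
\max_{s\le t_1}\Big|\frac1n\sum_{u\in V_n}f(u)(X_u(s)-1)\Big|=o_P(1).
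\end{equation}
The terms with $\norm{u-v}_1>2t_1$ have the same joint law as under $\p_\emptyset$, where their sum is a martingale. Let $\tilde X_u:=X_u(t_1)\one\{X_u(t_1)\le e^{(1-\delta/2)A}\}$. By Lemma~\ref{lem:lln},
\[
\E_\emptyset[X_u(t_1)-\tilde X_u]=\p_u\big(X_u(t_1)>e^{(1-\delta/2)A}\big)\to0 .
\]
Moreover $\E_\emptyset\tilde X_u^2\le e^{(1-\delta/2)A}$, and vertices more than $2t_1$ apart give independent variables. So the truncated average has variance at most $m(2t_1)e^{(1-\delta/2)A}/n\to0$. The martingale thus tends to zero in $L^1$ at time $t_1$, and Doob's inequality controls its maximum.

For the other terms, the martingale $\sum_{\norm{u-v}_1\le2t_1}X_u(s)/X_v(s)$ has maximum $O_P(m(2t_1))$. Also, $X_v(s)/X_v(t_1)$ is a mean-one martingale in reversed time, so its maximum is $O_P(1)$. Finally, $X_v(t_1)=e^{(1-\delta)A+o_P(A)}$ by Lemma~\ref{lem:lln}. These terms therefore contribute at most $e^{-\delta A+o_P(A)}$, which proves \eqref{eq:flat}. Taking $f(u)=1$, $u_i/R$ and $\norm u_2^2/R^2$ gives
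\begin{equation}\label{eq:early}
\min_{s\le t_1}W_s=(1+o_P(1))\sigma^2,\qquad Z(t_1)/X_v(t_1)=b^de^{\delta A+o_P(A)} .
\end{equation}

\emph{Step 2: distant competitors.} Let $t:=\lfloor(1-\eta)t_*\rfloor$. Passing to a subsequence, assume that $B/A\to\beta$ and $Dh(t)/A\to\alpha>0$. If $\beta=0$, then $I_*\sim A$, and Step 1 with $\delta=\eta$ finishes the proof. So let $\beta>0$ and put $z:=1-\beta/\alpha<1$. By \eqref{eq:I}, $\alpha(\theta-\psi(\theta))<1+\theta\beta$ on $[0,1]$, that is,
\[
\alpha\max_{0\le\theta\le1}\{\theta z-\psi(\theta)\}<1 .
\]
It follows that there is $\theta\in(0,1)$ with
\begin{equation}\label{eq:tilt}
\psi'(\theta)>z,\qquad\alpha\big(\theta\psi'(\theta)-\psi(\theta)\big)<1 .
\end{equation}
Indeed, if $z\ge\psi'(0+)$, choose $\theta$ with $\psi'(\theta)$ slightly larger than $z$. Otherwise choose $\theta$ close to zero. Fix $\delta\in(0,1)$ with $5\delta<\alpha(\psi'(\theta)-z)$.

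Let $U_\pm:=\{u\in V_n:\pm u_1\ge R/2\}$, $Z_\pm:=\sum_{u\in U_\pm}X_u$, and $r:=\lfloor\lambda_t/64\rfloor=o(t)$. Each of $U_\pm$ contains $e^{A-o(A)}$ balls of radius $r$ whose centers are more than $4t$ from each other and from $v$. Under $\p_v$, the likelihoods of different balls are independent and involve only $Q_0$ signals.

For a ball with center $u$, let $X^\circ$ be the product of $L$ over the sites $(w,s)$ with $s\le t$ and $\norm{w-u}_1\le s-r$. For each $u'$ in the ball, $X_{u'}(t)/X^\circ$ is a product over at most $r\,m(t)\le1/(64D)$ further sites. By Lemma~\ref{lem:basic}, it is within $1/4$ of $1$ in $L^1$. So, independently of $X^\circ$, the average of these ratios is at least $1/2$ with probability at least $1/2$.

By Lemma~\ref{lem:lln} and the second inequality in \eqref{eq:tilt}, whp each of $U_\pm$ contains a ball for which this occurs and $\log X^\circ\ge(\alpha\psi'(\theta)-o(1))A$. We have $m(r)\ge\kappa\lambda_t^d=b^de^{-o(A)}$ and $\log X_v(t)=\alpha A+o_P(A)$. Therefore whp
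\begin{equation}\label{eq:comp}
Z_\pm(t)/X_v(t)\ge b^d\exp\{\alpha(\psi'(\theta)-1)A-o(A)\}\ge b^de^{-B+5\delta A}.
\end{equation}

\emph{Step 3: intermediate times.} The process $Z_\pm/X_v$ is a nonnegative $\p_v$-martingale. The probability that it drops below $b^de^{-B+4\delta A}$ and later satisfies \eqref{eq:comp} is at most $e^{-\delta A}$. Likewise, by \eqref{eq:early} and the maximal inequality, whp $Z(s)/X_v(s)\le b^de^{2\delta A}$ for all $s\ge t_1$.

So whp, both $U_+$ and $U_-$ have posterior mass at least $e^{-B+2\delta A}$ at all times $s\in[t_1,t]$. The posterior mean is at distance at least $R/2$ from one of these sets. At such times, by \eqref{eq:orders},
\[
W_s\ge\tfrac14R^2e^{-B+2\delta A}\ge\tfrac14e^{2\delta A}\min\{R^2,cb^d\}\ge\min\{\sigma^2,kS\}.
\]
Together with \eqref{eq:early}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $\hat v$ be the posterior mean at the first time $s\le t$ with $W_s\le r^2$, or at time $t$ if there is none. By the conditional Chebyshev inequality,
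\[
\p(\norm{\hat v-v_0}_2\le2r)\ge\tfrac34\,\p\big(\min_{s\le t}W_s\le r^2\big).
\]
For $v\in\mathbb Z^d$, let $p(v)$ be the probability that $\norm{\hat v-v}_2\le2r$ when the cascade starts at $v$. Fix $k$, and let $g:=(\lceil5r\rceil,0,\dots,0)$. The Euclidean balls of radius $2r$ around $v+jg$, $0\le j<k$, are disjoint. By Lemma~\ref{lem:basic}, the corresponding laws are within $o(1)$ of $\p_v$ on $\cF_t$. Hence $\sum_{j<k}p(v+jg)\le1+o(1)$, uniformly in $v$.

Average over $v\in V_n$. Since $r=o(R)$, each translate $V_n+jg$ differs from $V_n$ in $o(n)$ vertices. Therefore $k\,\p(\norm{\hat v-v_0}_2\le2r)\le1+o(1)$. As $k$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
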